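# TWO-TOLERANCE REGULARIZATION OF INTERMEDIATE BILEVEL PROBLEMS WITH NASH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The viscosity regularization of an intermediate bilevel problem uses exact Nash equilibria in its optimistic term and $\varepsilon$-equilibria in its pessimistic term. A second tolerance $\delta$ is allowed in the optimistic term, for followers with smooth objectives on compact semialgebraic sets. After almost every linear perturbation of convex objectives, or almost every linear-quadratic perturbation of arbitrary objectives for which equilibria exist, the regularization converges if $\delta=O(\varepsilon^{\theta'})$ for some $\theta'>\theta$. Here $\theta=1$ for one follower, $\theta=2$ for several convex followers and $\theta=3$ for several arbitrary followers. For analytic objectives, $\delta=o(\varepsilon^\theta)$ is enough. Examples show that none of the three exponents can be lowered. In particular, a common tolerance in the two terms gives a wrong limit on an open set of finite games.

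2020 Mathematics Subject Classification: 49J45, 49J53, 91A65, 14P10.

Keywords and phrases: bilevel problem, approximate Nash equilibrium, viscosity solution, epiconvergence, Sard theorem.

## 1. Introduction

Let $T'\subset\mathbb R^d$ be the strategy set of a leader and let $K_i\subset\mathbb R^{n_i}$, $i=1,\dots,k$, be those of $k$ followers. Put $K=K_1\times\dots\times K_k\subset\mathbb R^n$ and $Z=T'\times K$. Follower $i$ minimizes $f_i(t,\boldsymbol x)$, while the leader minimizes $L(t,\boldsymbol x)$ and has a degree of optimism $\eta(t)$. Throughout the paper:

$(a_1)$ the sets $T',K_1,\dots,K_k$ are nonempty, compact and semialgebraic;

$(a_2)$ the functions $f_i$ are of class $C^\infty$ on $\mathbb R^d\times\mathbb R^n$;

$(a_3)$ the functions $L:Z\to\mathbb R$ and $\eta:T'\to[0,1]$ are continuous.

The sum of the followers' regrets,

$$G(t,\boldsymbol x)=\sum_{i=1}^k\Big(f_i(t,\boldsymbol x)-\min_{y\in K_i}f_i(t,y,\boldsymbol x_{-i})\Big),$$

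defines the sets of exact, approximate and strict approximate Nash equilibria:

$$\mathcal N(t)=\{G(t,\cdot)=0\},\qquad \mathcal N^\delta(t)=\{G(t,\cdot)\le\delta\},\qquad \widetilde{\mathcal N}^\varepsilon(t)=\{G(t,\cdot)<\varepsilon\}.$$

When $\mathcal N$ is nonempty-valued, the *intermediate bilevel problem* $(P)$, which goes back to [14, 5], is to minimize over $T'$ the function

$$C(t)=\eta(t)\min_{\boldsymbol x\in\mathcal N(t)}L(t,\boldsymbol x)+(1-\eta(t))\max_{\boldsymbol x\in\mathcal N(t)}L(t,\boldsymbol x).$$

Its infimum $v$ need not be attained. Lignola and Morgan [12] replaced $\mathcal N$ by $\widetilde{\mathcal N}^\varepsilon$ in the second term. They proved that the resulting functions $C^\varepsilon$ have minimum points and epiconverge to the lower semicontinuous regularization $cl\,C$. The limit points of these minimum points, as $\varepsilon\to0$, are the *viscosity solutions* of $(P)$.

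The first term of $C^\varepsilon$ still involves the exact equilibria, which a computation recognizes only up to a tolerance. We therefore consider

$$C^{\delta,\varepsilon}(t)=\eta(t)\min_{\boldsymbol x\in\mathcal N^\delta(t)}L(t,\boldsymbol x)+(1-\eta(t))\sup_{\boldsymbol x\in\widetilde{\mathcal N}^\varepsilon(t)}L(t,\boldsymbol x),\qquad v^{\delta,\varepsilon}=\inf_{T'}C^{\delta,\varepsilon},$$

and ask how small $\delta$ has to be in terms of $\varepsilon$.

**Definition 1.1.** Two sequences $\delta_m\ge0$ and $\varepsilon_m>0$ tending to zero are *consistent* for $(P)$ if $C^{\delta_m,\varepsilon_m}$ epiconverges to $cl\,C$ on $T'$.

The question also concerns the function $J^\varepsilon$ proposed for one follower in [11], in which $\mathcal N^\varepsilon$ is used in both terms. In [12, Remark 3.2] it is set aside because it may have no minimum point, but its limit is not discussed. Note that $J^\varepsilon\le C^{\varepsilon,2\varepsilon}$.

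Consistency can fail as follows. A profile that is good for the leader may be an exact equilibrium only when bad equilibria are also present. Yet, for suitable $t$, it may be a $\delta$-equilibrium while the bad profiles are not even $\varepsilon$-equilibria. No choice of positive tolerances prevents this for all smooth data (Example 2.1), so we look for a rule that works after almost every perturbation.

For $p=(a,b)\in\mathbb R^n\times\mathbb R$, the *tilted* objectives are

$$f_i^p(t,\boldsymbol x)=f_i(t,\boldsymbol x)+\langle a_i,x_i\rangle+b|x_i|^2 ,$$

and a subscript $p$ marks the objects built from them. We work in one of two cases:

- the *convex case*: each $K_i$ is convex, $f_i(t,\cdot,\boldsymbol x_{-i})$ is convex on $K_i$ for every $(t,\boldsymbol x)\in Z$, and $p$ ranges over $\Pi=\mathbb R^n\times\{0\}$;
- the *general case*: no convexity is assumed, and $p$ ranges over $\Pi=\mathbb R^{n+1}$.

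We set $\theta=1$ if $k=1$. If $k\ge2$, we set $\theta=2$ in the convex case and $\theta=3$ in the general case. The results are the following.

- For almost every $p\in\Pi$ such that $\mathcal N_p$ is nonempty-valued, the tolerances are consistent if $\delta_m=O(\varepsilon_m^{\theta'})$ for some $\theta'>\theta$. For analytic $f_i$, the condition $\delta_m=o(\varepsilon_m^\theta)$ suffices (Proposition 3.2).
- For every $\theta\in\{1,2,3\}$ and every constant $\eta\in(0,1)$, there are polynomial data for which, after every small tilt, the values stay away from $v_p$ whenever $\delta_m\ge\kappa\varepsilon_m^\theta$, with $\kappa$ a constant (Proposition 4.1).
- For almost all finite games in mixed strategies, $\delta_m=o(\varepsilon_m^2)$ is consistent (Corollary 3.2). For constant $\eta\in(0,1)$, this is sharp on an open set of $3\times2\times3$ games, on which $\inf J^\varepsilon$ does not converge to $v$ (Example 4.2).

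The exponents do not depend on the dimensions, on the degrees of polynomial data, or on the number $k\ge2$ of followers.

The regularization results in [13, 9], and the recent ones in [6, 15], concern pessimistic objectives; see also the survey [7]. For such objectives the value converges with any $\delta$ (Proposition 2.1). We know of no earlier condition linking the two tolerances of an intermediate problem.

The tools have the following sources. Lemma 3.2 adapts to games the variational principles of Brøndsted and Rockafellar [4] and of Borwein and Preiss [3]. For analytic data we use the Sard theorem of Ioffe [10]; generic tilts are used in a similar spirit in [8]. For $C^\infty$ data we prove a Sard-type result for Nash equilibria (Proposition 3.1), using Yomdin's idea of polynomial approximation [17].

## 2. Preliminary Results

We denote by $\mathbb B$ the closed unit ball, and we put $\operatorname{dist}(z,\emptyset)=+\infty$. A sequence of functions $g_m$ *epiconverges* to $g$ on $T'$ if, for every $t\in T'$:

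- $g(t)\le\liminf_m g_m(t_m)$ for all sequences $t_m\to t$;
- $g(t)\ge\limsup_m g_m(t_m)$ for some sequence $t_m\to t$.

Since $T'$ is compact, the infima then converge, and limit points of minimum points of $g_m$ minimize $g$.

In this section $\mathcal N$ is nonempty-valued. The function $G$ is Lipschitz on $Z$, so the graph of $\mathcal N^\delta$ is compact and that of $\widetilde{\mathcal N}^\varepsilon$ is open in $Z$. Hence $C^{\delta,\varepsilon}$ is lower semicontinuous and attains its infimum. Moreover,

$$C^{\delta,\varepsilon}\le C^{0,\varepsilon}=C^\varepsilon,\qquad \lim_{\varepsilon\to0}C^\varepsilon(t)=C(t)\quad\text{for every }t\in T', \tag{1}$$

where the limit follows from the compactness of $K$, as in [12, Proposition 3.2].

**Proposition 2.1.** *If $\eta$ is constant, then, for all sequences of tolerances tending to zero,*

$$v-\eta(1-\eta)\big(\max_Z L-\min_Z L\big)\le\liminf_m v^{\delta_m,\varepsilon_m}\le\limsup_m v^{\delta_m,\varepsilon_m}\le v .$$

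**Proof.** The last inequality follows from (1). Let $v_1$ and $v_2$ be the values of $(P)$ for $\eta=1$ and $\eta=0$. We have

$$v^{\delta,\varepsilon}\ge\eta\min_{G\le\delta}L+(1-\eta)v_2,$$

and the right-hand side tends to $\eta v_1+(1-\eta)v_2$. On the other hand, $v\le v_2$ and $v\le\eta v_1+(1-\eta)\max L$. Adding these two inequalities with weights $1-\eta$ and $\eta$ gives

$$v\le\eta v_1+(1-\eta)v_2+\eta(1-\eta)(\max L-v_1).\qquad\square$$

The lower bound can be attained, however small the positive numbers $\delta_m$ are.

**Example 2.1.** Let $\eta\in(0,1)$ be constant, $k=1$, $T'=[0,1]$ and $K=\{x\in\mathbb R^2_+:x_1+x_2\le1\}$. Take

$$f_1=\psi(t)x_1+tx_2,\qquad L=(1-\eta)(1-x_1-x_2)+x_2,$$

where $\psi$ is smooth, $\psi(0)=0$ and $\psi>0$ on $(0,1]$. Then $L$ has range $[0,1]$ and $C\equiv1-\eta$.

Given positive sequences $\delta_m,\varepsilon_m\to0$, a sum of bump functions with small coefficients provides such a $\psi$ with $\psi(\sqrt{\varepsilon_m})\le\delta_m$ for large $m$. At $t=\sqrt{\varepsilon_m}$, the point $(1,0)$ lies in $\mathcal N^{\delta_m}(t)$, while $x_2<\sqrt{\varepsilon_m}$ on $\widetilde{\mathcal N}^{\varepsilon_m}(t)$. Together with Proposition 2.1, this gives $v^{\delta_m,\varepsilon_m}\to(1-\eta)^2=v-\eta(1-\eta)$. The polynomial $\psi=t^{2N}$ does the same whenever $\delta_m\ge\varepsilon_m^N$.

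The next lemma reduces consistency to a property of the lower level.

**Lemma 2.1.** *Assume that, whenever $t_m\in T'$ and $\boldsymbol x_m\in\mathcal N^{\delta_m}(t_m)$, there exist $t'_m\in T'$ and $\boldsymbol x'_m\in\mathcal N(t'_m)$ such that*

$$|t'_m-t_m|=o(\varepsilon_m),\qquad|\boldsymbol x'_m-\boldsymbol x_m|\to0 .$$

*Then the tolerances are consistent for $(P)$.*

**Proof.** Let $t_m\to t$ and let $\boldsymbol x_m$ minimize $L(t_m,\cdot)$ over $\mathcal N^{\delta_m}(t_m)$. Since $G$ is Lipschitz, $\mathcal N(t'_m)\subset\widetilde{\mathcal N}^{\varepsilon_m}(t_m)$ for large $m$. The uniform continuity of $L$ and $\eta$ then gives

$$C(t'_m)\le\eta(t'_m)L(t'_m,\boldsymbol x'_m)+(1-\eta(t'_m))\sup_{\boldsymbol x\in\widetilde{\mathcal N}^{\varepsilon_m}(t_m)}L(t'_m,\boldsymbol x)=C^{\delta_m,\varepsilon_m}(t_m)+o(1).$$

As $t'_m\to t$, we get $(cl\,C)(t)\le\liminf_m C^{\delta_m,\varepsilon_m}(t_m)$.

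For the second condition, choose $s_j\to t$ with $C(s_j)\to(cl\,C)(t)$, apply (1) at each $s_j$ and use a diagonal argument. $\square$

We shall use the following known results.

**Lemma 2.2** [10, Theorem 1]**.** *Let $F$ be a set-valued map from $\mathbb R^N$ to $\mathbb R^\ell$ whose graph is closed and globally subanalytic. For every $p$ outside a closed null set and every $\bar z\in F^{-1}(p)$, there is $c$ such that*

$$\operatorname{dist}(z,F^{-1}(p))\le c\operatorname{dist}(p,F(z))\quad\text{for all }z\text{ near }\bar z .$$

**Lemma 2.3.** (i) [2, Theorem 14.16] *Let a subset of $\mathbb R^\ell$ be described by a prenex first-order formula with at most $N$ variables and $N$ real polynomials, of degree at most $D\ge2$. Then it is a Boolean combination of sign conditions on at most $cD^c$ polynomials of degree at most $cD^c$, where $c=c(N)$.*

(ii) [16] *For $0<\rho\le2$, the points of $R\mathbb B\subset\mathbb R^\ell$ within distance $\rho$ of the zero set of a nonzero polynomial of degree at most $\Delta$ form a set of measure at most $c\Delta^\ell\rho$, where $c=c(\ell,R)$.*

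(iii) [1] *Let $f$ be of class $C^\infty$, let $Q$ be a cube and let $s>0$. There is $c$ such that, for every $D\ge1$, some polynomial $g$ of degree at most $D$ satisfies $\|f-g\|_{C^2(Q)}\le cD^{-s}$.*

## 3. Consistent Tolerances and Viscosity Solutions

For a family $g=(g_1,\dots,g_k)$ of smooth functions and $p=(a,b)\in\Pi$, let $E_g(p)$ be the set of points $(t,\boldsymbol u)\in Z$ such that, for every $i$ and every $y\in K_i$,

$$\langle\nabla_{x_i}g_i(t,\boldsymbol u)+a_i,\,y-u_i\rangle\ge0\quad\text{in the convex case},$$

$$g_i^p(t,\boldsymbol u)\le g_i^p(t,y,\boldsymbol u_{-i})\quad\text{in the general case}.$$

The family $g$ itself is not required to be convex. The map $E_g$ has a closed graph. In both cases, $E(p):=E_f(p)$ is the graph of $\mathcal N_p$.

At a given point, a small change of the objectives can be absorbed by a small tilt.

**Lemma 3.1.** *Let $(t,\boldsymbol u)\in E_g(p)$, let $\tilde g$ be another smooth family and put $h_i=g_i(t,\cdot,\boldsymbol u_{-i})-\tilde g_i(t,\cdot,\boldsymbol u_{-i})$. Define*

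$$\sigma=\max_i|\nabla h_i(u_i)|\ \text{ in the convex case},\qquad\sigma=\max_i\max_{\operatorname{conv}K_i}\big(|\nabla h_i|+\|\nabla^2h_i\|\big)\ \text{ in the general case}.$$

*Then $(t,\boldsymbol u)\in E_{\tilde g}(p')$ for some $p'\in\Pi$ with $|p'-p|\le M\sigma$, where $M$ depends only on $K$.*

**Proof.** In the convex case, take $a_i'=a_i+\nabla h_i(u_i)$.

In the general case, $u_i$ minimizes $\tilde g_i^p(t,\cdot,\boldsymbol u_{-i})+h_i$ over $K_i$. For $y\in K_i$ we have

$$h_i(y)\le h_i(u_i)+\langle\nabla h_i(u_i),y-u_i\rangle+\sigma|y-u_i|^2,$$

with equality at $y=u_i$. So $u_i$ remains a minimum point when $h_i$ is replaced by the right-hand side. Take $a_i'=a_i+\nabla h_i(u_i)-2\sigma u_i$ and $b'=b+\sigma$. $\square$

The three exponents come from the following estimate.

**Lemma 3.2.** *There is a constant $M'$ with the following property. If $\delta,r>0$ and $\boldsymbol x\in\mathcal N_p^\delta(t)$, then there exist $p'\in\Pi$ and $\boldsymbol u\in\mathcal N_{p'}(t)$ such that $|\boldsymbol u-\boldsymbol x|\le r$ and*

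$$|p'-p|\le M'\Big(\frac\delta r+r\Big)\ \text{ in the convex case},\qquad|p'-p|\le M'\Big(\frac\delta{r^2}+r\Big)\ \text{ in the general case}.$$

*If $k=1$, the last summand $r$ can be omitted in both bounds.*

**Proof.** Put $\lambda=\delta/r^2$ and $g_i(t,\boldsymbol y)=f_i(t,y_i,\boldsymbol x_{-i})+\lambda|y_i-x_i|^2$, which does not depend on $\boldsymbol y_{-i}$. Let $u_i$ minimize $g_i^p$ over $K_i$, so that $(t,\boldsymbol u)\in E_g(p)$.

Comparing $u_i$ with $x_i$ gives

$$\lambda|u_i-x_i|^2\le f_i^p(t,\boldsymbol x)-f_i^p(t,u_i,\boldsymbol x_{-i}).$$

Summing over $i$, we get $\lambda|\boldsymbol u-\boldsymbol x|^2\le\delta$, that is, $|\boldsymbol u-\boldsymbol x|\le r$.

Now apply Lemma 3.1 with $\tilde g=f$, for which

$$h_i=\big[f_i(t,\cdot,\boldsymbol x_{-i})-f_i(t,\cdot,\boldsymbol u_{-i})\big]+\lambda|\cdot-x_i|^2 .$$

The first two derivatives of the bracket are $O(r)$ on $\operatorname{conv}K_i$, and the bracket vanishes if $k=1$. The first two derivatives of the last term are $O(\lambda)$ on $\operatorname{conv}K_i$, and its gradient at $u_i$ has norm at most $2\lambda r=2\delta/r$. $\square$

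It remains to return from $p'$ to $p$ by moving the leader's strategy. We begin with a quantitative statement for polynomials.

**Lemma 3.3.** *Given $R>0$, there is a constant $c$, depending only on $R$, $T'$ and $K$, with the following property. Let $g$ be a family of polynomials of degree at most $D\ge2$, and let $0<\rho\le h\le1$. Let $X$ be the set of those $p\in\Pi\cap R\mathbb B$ for which*

$$E_g(p')\not\subset E_g(p)+h\mathbb B\quad\text{for some }p'\in\Pi\text{ with }|p'-p|\le\rho .$$

*Then $X$ has measure at most $cD^c\rho/h$ in $\Pi$.*

**Proof.** For $p'\in\Pi$, put

$$W(p')=\{z\in E_g(p'):\ \operatorname{dist}(z,E_g(p))>h\text{ for some }p\in\Pi\text{ with }|p-p'|\le\rho\},$$

and let $Y=\{p':W(p')\neq\emptyset\}$. Then $X\subset Y+\rho\mathbb B$.

For $p'\in Y$, let $\zeta(p')$ be the lexicographically smallest point of the closure of $W(p')$. It belongs to $E_g(p')$. With $s=h/(2\sqrt{d+n})$, define

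$$Y_{j,l}=\{p'\in Y:\zeta_j(p')\le ls\},\qquad 1\le j\le d+n,\quad l\in\mathbb Z .$$

Since $Z$ is bounded, only $O(1/h)$ of these sets are distinct, and $Y$ is one of them.

Let $p'\in Y$. Some point of $W(p')$ lies within $h/2$ of $\zeta(p')$, so there is $p$ with $|p-p'|\le\rho$ and $\operatorname{dist}(\zeta(p'),E_g(p))>h/2$. Either $p\notin Y$, or $|\zeta(p)-\zeta(p')|>h/2$, and then some coordinates of $\zeta(p)$ and $\zeta(p')$ differ by more than $s$. In both situations, one of the sets $Y_{j,l}$ contains exactly one of $p$ and $p'$, so its boundary meets the segment joining them. Therefore

$$X\subset\bigcup_{j,l}\big(\partial Y_{j,l}+2\rho\mathbb B\big).$$

Each $Y_{j,l}$ is described by a first-order formula whose numbers of variables and of polynomials depend only on $T'$ and $K$, and whose degrees are $O(D)$. The numbers $\rho$, $h$ and $ls$ enter only as coefficients. By Lemma 2.3(i), $\partial Y_{j,l}$ lies in the zero set of a nonzero polynomial of degree at most $c_1D^{c_1}$, namely the product of the nonzero polynomials in a quantifier-free description. Applying Lemma 2.3(ii) to each of the $O(1/h)$ boundaries gives the result. $\square$

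**Proposition 3.1.** *There is a null set $\Sigma\subset\Pi$ with the following property. For every $p\in\Pi\setminus\Sigma$ and every $\alpha\in(0,1)$, there is $c$ such that*

$$E(p')\subset E(p)+c\,|p'-p|^\alpha\,\mathbb B\quad\text{for all }p'\in\Pi\text{ near }p. \tag{2}$$

*If the functions $f_i$ are real analytic, then $\Sigma$ can be chosen closed and such that (2) also holds with $\alpha=1$.*

**Proof.** Assume first that the $f_i$ are analytic. Since $Z$ is compact and semialgebraic, the map $F(z)=\{p\in\Pi:z\in E(p)\}$ has a closed, globally subanalytic graph. Let $p$ lie outside the null set of Lemma 2.2. If (2) failed for $\alpha=1$, there would be $p_m\to p$ and $z_m\in E(p_m)$ with $\operatorname{dist}(z_m,E(p))>m|p_m-p|$. A limit point $\bar z$ of $(z_m)$ belongs to $E(p)$, and the inequality of Lemma 2.2 at $\bar z$ gives a contradiction.

For $C^\infty$ data, it suffices to fix $R\in\mathbb N$ and a rational $\alpha\in(0,1)$, and to prove (2) for almost every $p\in\Pi\cap R\mathbb B$. Let $c$ be the constant of Lemma 3.3, and put

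$$\rho_j=2^{-j},\qquad D_j=\big\lceil\rho_j^{-(1-\alpha)/(2c)}\big\rceil .$$

By Lemma 2.3(iii), there are families $g^j$ of polynomials of degree at most $D_j$ whose $C^2$ distance from $f$, on a cube containing $Z$, is $o(\rho_j)$. For large $j$, Lemma 3.1 therefore allows us to pass from $f$ to $g^j$, or back, changing the tilt by at most $\rho_{j+1}$.

Let $X_j$ be the set of Lemma 3.3 for $g=g^j$, $\rho=2\rho_j$ and $h=\rho_j^\alpha$. Its measure is $O(\rho_j^{(1-\alpha)/2})$, which is summable. By the Borel–Cantelli lemma, almost every $p\in\Pi\cap R\mathbb B$ lies outside $X_j$ for all large $j$. Fix such a $p$.

Let $j$ be large and let $z_j\in E(p_j)$ with $|p_j-p|\le\rho_j$. Then:

- $z_j\in E_{g^j}(p'')$ for some $p''$ with $|p''-p|\le2\rho_j$, by Lemma 3.1;
- there is $z_{j+1}\in E_{g^j}(p)$ with $|z_{j+1}-z_j|\le\rho_j^\alpha$, because $p\notin X_j$;
- $z_{j+1}\in E(p_{j+1})$ for some $p_{j+1}$ with $|p_{j+1}-p|\le\rho_{j+1}$, by Lemma 3.1 again.

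Repeating these steps, we obtain a Cauchy sequence. Its limit belongs to $E(p)$, since $E$ has a closed graph, and lies within $\rho_j^\alpha/(1-2^{-\alpha})$ of $z_j$. Given $p'\ne p$ near $p$, start from $p_j=p'$, where $\rho_{j+1}<|p'-p|\le\rho_j$. This proves (2). $\square$

We can now prove the main result.

**Proposition 3.2.** *Let $\delta_m\ge0$ and $\varepsilon_m>0$ tend to zero. If the following assumptions hold:*

(i) *$p\in\Pi\setminus\Sigma$;*

(ii) *$\mathcal N_p(t)\ne\emptyset$ for every $t\in T'$;*

(iii) *either $\delta_m=O(\varepsilon_m^{\theta'})$ for some $\theta'>\theta$, or the $f_i$ are real analytic and $\delta_m=o(\varepsilon_m^\theta)$;*

*then the tolerances are consistent for the problem with objectives $f_i^p$, for every $L$ and $\eta$ satisfying $(a_3)$.*

**Proof.** By (i) and (iii), there is $\alpha\in(0,1]$ such that (2) holds and $\delta_m=o(\varepsilon_m^{\theta/\alpha})$. We check the assumption of Lemma 2.1. Let $\boldsymbol x_m\in\mathcal N_p^{\delta_m}(t_m)$. When $\delta_m=0$ we take $(t'_m,\boldsymbol x'_m)=(t_m,\boldsymbol x_m)$, so we may suppose $\delta_m>0$.

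Apply Lemma 3.2 with

$$r_m=\delta_m^{1/\theta}\ \text{ if }k\ge2,\qquad r_m=\big(\delta_m\varepsilon_m^{-1/\alpha}\big)^{1/3}\ \text{ if }k=1 .$$

Then $r_m\to0$, and we obtain $(t_m,\boldsymbol u_m)\in E(p_m)$ with $|\boldsymbol u_m-\boldsymbol x_m|\le r_m$. If $k\ge2$, then $|p_m-p|=O(\delta_m^{1/\theta})$. If $k=1$, then $|p_m-p|=O(\delta_m/r_m^2)=O(r_m\varepsilon_m^{1/\alpha})$. In either situation, $|p_m-p|=o(\varepsilon_m^{1/\alpha})$.

By (2), there is $(t'_m,\boldsymbol x'_m)\in E(p)$ at distance $o(\varepsilon_m)$ from $(t_m,\boldsymbol u_m)$, as required. $\square$

**Remark 3.1.** Assumption (ii) is automatic in the convex case and when $k=1$. The set $\Sigma$ does not depend on $L$, on $\eta$ or on the tolerances. By Example 2.1, the exclusion of exceptional tilts cannot be dispensed with. We do not know whether $\delta_m=o(\varepsilon_m^\theta)$ suffices for all $C^\infty$ data and almost every tilt.

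**Corollary 3.1.** *Under the assumptions of Proposition 3.2, $v_p^{\delta_m,\varepsilon_m}\to v_p$, and every limit point of minimum points $t_m$ of $C_p^{\delta_m,\varepsilon_m}$ minimizes $cl\,C_p$. If $cl\,C_p$ has only one minimum point, then this point is the unique viscosity solution and $(t_m)$ converges to it.*

**Proof.** Use the properties of epiconvergence, both for $(\delta_m,\varepsilon_m)$ and for $(0,\varepsilon_m)$. The latter tolerances are always consistent by Lemma 2.1. $\square$

By a *finite game* we mean a problem in which $T'$ and the $K_i$ are simplices, and $L$ and the $f_i$ are affine in each player's strategy. It is determined by its payoff tables.

**Corollary 3.2.** *Fix the numbers of players and of pure strategies. For all followers' payoff tables outside a closed null set, every pair of tolerances with $\delta_m=o(\varepsilon_m^2)$ is consistent, for every $L$ and $\eta$.*

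**Proof.** Finite games belong to the convex case, and a linear tilt is a translation of the payoff tables. The tables for which (2) fails at $p=0$ with $\alpha=1$ form a semialgebraic set. By Proposition 3.1, this set meets every translate of the space of tilts in a null set. By Fubini's theorem it is null, and so is its closure, since it is semialgebraic. For all other tables, the proof of Proposition 3.2 applies with $p=0$. $\square$

## 4. Sharpness of the Exponents

In this section $\eta\in(0,1)$ is constant and $\mu=(1-\eta)/2$.

**Proposition 4.1.** *For each $\theta\in\{1,2,3\}$ there exist a problem with polynomial data, constants $\kappa,c>0$ and a neighborhood $V$ of $0$ in $\Pi$ such that, for every $p\in V$:*

(i) *$\mathcal N_p$ is nonempty-valued;*

(ii) *$\limsup_m v_p^{\delta_m,\varepsilon_m}\le v_p-c$ for all tolerances tending to zero with $\delta_m\ge\kappa\varepsilon_m^\theta$.*

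*The problem has one convex follower if $\theta=1$, two convex followers if $\theta=2$, and two followers in the general case if $\theta=3$.*

The proof consists of the next three examples. In each of them $\delta$ and $\varepsilon$ are small and the subscript $p$ is omitted.

**Example 4.1** ($\theta=1$)**.** Let $T'=[-1,1]$, $K=[0,1]$, $f_1=tx$ and $L=(x-\mu)^2$. For a tilt with $|a|<1$, put $s=t+a$. Then

$$C=\mu^2\ \text{ if }s>0,\qquad C=(1-\mu)^2\ \text{ if }s<0,\qquad C=2\mu(1-\mu)^2\ \text{ if }s=0 .$$

Since $\mu<1/2$, we get $v=\mu^2$.

At $s=\delta/\mu$ we have $G=\delta x/\mu$, so $\mu\in\mathcal N^\delta(t)$. If $\delta\ge\varepsilon/2$, then $\widetilde{\mathcal N}^\varepsilon(t)\subset[0,2\mu]$, and on this interval $L\le\mu^2$. Hence $v^{\delta,\varepsilon}\le v-\eta\mu^2$.

**Example 4.2** ($\theta=2$)**.** Let $T'$ be the triangle with vertices $\bar t=(-\frac1{10},\frac1{10})$, $(\frac1{10},0)$ and $(0,-\frac1{10})$. Its barycenter is the origin. Follower 1 chooses $x\in[0,1]$, and follower 2 chooses $(y_1,y_2)\in\mathbb R^2_+$ with $y_1+y_2\le1$. Consider the $3\times2\times3$ game

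$$f_1=x(t_1+y_1-y_2),\qquad f_2=y_1(t_2+x)+y_2(\tfrac12-x),\qquad L_0=2x(1-y_2)+y_1+\mu y_2 .$$

We treat all finite games near this one, and so, in particular, its small tilts. Let their leader's objective satisfy $|L-L_0|<\rho:=\eta\mu/8$. Terms of $f_i$ that do not depend on the strategy of follower $i$ do not affect $G$. Discarding them, we can write $f_1=xA$ and $f_2=y_1B+y_2H$, where

$$A=A_0+A_1y_1-A_2y_2,\qquad B=B_0+B_1x,\qquad H=H_0-H_1x .$$

The seven coefficients are affine functions of $t$. We assume that on $T'$ they are within $1/100$ of $t_1,1,1,t_2,1,\frac12,1$, respectively.

*The exact problem.* There are three possibilities.

- If $A_0\ge0$, then $(H_0/H_1,\,0,\,A_0/A_2)$ is an equilibrium, because $A=H=0<B$ there. At this point $L_0\ge4/5$.
- If $B_0\le0$, then $(0,1,0)$ is an equilibrium, and $L_0=1$ at this point.
- If $t$ belongs to $U=\{A_0<0<B_0\}$, the equilibrium conditions give successively $y_1=0$, $x=1$ and $y_2=1$. Thus $\mathcal N(t)=\{\boldsymbol e\}$, where $\boldsymbol e=(1,0,1)$ and $L_0(\boldsymbol e)=\mu$.

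Since $L_0\ge0$, we obtain

$$C(t)=L(t,\boldsymbol e)\ \text{ on }U,\qquad C(t)\ge\tfrac85\mu-\rho\ \text{ outside }U. \tag{3}$$

In particular, $v\ge\mu-\rho$.

*The regularized problem.* Choose $\kappa$ with $17\sqrt{2/\kappa}\le\eta\mu/4$, and let $\delta\ge\kappa\varepsilon^2$. Put $r=\sqrt{\delta/2}$ and $\tau=\varepsilon/r$, so that $17\tau\le\eta\mu/4$ and $\tau\le1/20$. The affine map $(A_0,B_0)$ is close to the identity, so there is $t\in T'$ with $A_0(t)=-r$ and $B_0(t)=r$.

At this $t$, the profile $(0,r/A_1,0)$ has $G=r^2/A_1\le\delta$ and $L_0\le2r$.

Now let $(x,y_1,y_2)\in\widetilde{\mathcal N}^\varepsilon(t)$. The regret of follower 2 is at least $y_1B\ge y_1(r+x/2)$. Hence $y_1\le\tau$ and $xy_1\le2\varepsilon$.

- If $x\le8\tau$, then $L_0\le\mu+17\tau$.
- If $x>8\tau$, then $y_1\le r/4$ and $A\le-r/2$. The regret of follower 1 is $(1-x)|A|$, so $x\ge1-2\tau\ge9/10$ and $H\le-1/4$. The regret of follower 2 is then at least $(1-y_2)/4$. So $1-y_2\le4\varepsilon\le4\tau$, and $L_0\le\mu+9\tau$.

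Therefore

$$v^{\delta,\varepsilon}\le2r+(1-\eta)\mu+17\tau+\rho\le v-\eta\mu/2+2r,$$

which gives assertion (ii) of Proposition 4.1 with $c=\eta\mu/2$.

*The minimum points.* Restrict further to the games for which $L(\cdot,\boldsymbol e)$ is minimized over $T'$ only at $\bar t$. They form an open set, which is nonempty because it contains the game with $L=L_0+\gamma(t_1-t_2)$ for small $\gamma>0$. We have $\bar t\in U$ and $\frac85\mu-\rho>\mu+\rho$. So, by (3), $\bar t$ is the only minimum point of $C$ and of $cl\,C$. It is both the unique solution and the unique viscosity solution of $(P)$.

If $t_m\to\bar t$, the sets $\mathcal N^{\delta_m}(t_m)$ and $\widetilde{\mathcal N}^{\varepsilon_m}(t_m)$ shrink to $\boldsymbol e$, so $C^{\delta_m,\varepsilon_m}(t_m)\to v$. Consequently, when $\delta_m\ge\kappa\varepsilon_m^2$, the solution $\bar t$ is not a limit point of minimum points of $C^{\delta_m,\varepsilon_m}$.

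**Remark 4.1.** Since $J^\varepsilon\le C^{\varepsilon,2\varepsilon}$, in Examples 4.1 and 4.2 we have $\limsup_{\varepsilon\to0}\inf J^\varepsilon<v$. Thus the use of a common tolerance can fail even when $(P)$ has a unique solution at which the followers' equilibrium is unique. By Example 4.2, this failure survives every small change of the payoff tables.

**Example 4.3** ($\theta=3$)**.** Follower $i\in\{1,2\}$ chooses $(x_i,y_i,w_i)\in[0,1]\times[-1,1]^2$, and $j$ denotes the other follower. Let

$$\phi_i=x_i(x_i-2x_j)^2+x_iy_j^2+x_jy_i^2-4y_1y_2-w_1w_2,\qquad L=1-w_1^2+\mu w_1^2y_1^2 .$$

The leader's strategy is itself a tilt: $T'=[-\frac1{40},\frac1{40}]^7\subset\Pi$ and $f_i(t,\cdot)=\phi_i^t$. For $p$ in the interior of $T'$, the followers play the game $\phi^s$ with $s=t+p$. The vector $s$ covers a neighborhood of $0$, and its coordinates are at most $1/20$ in absolute value.

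Let $b$ be the quadratic coefficient of $s$, and let $a_i,a_i',a_i''$ be its linear coefficients. The objective of follower $i$ is the sum of three parts, each involving one of his variables:

$$x_i\big[(x_i-2x_j)^2+y_j^2+bx_i+a_i\big],\qquad(x_j+b)y_i^2+(a_i'-4y_j)y_i,\qquad bw_i^2+(a_i''-w_j)w_i .$$

The profile $x_i=0$, $y_i=w_i=1$ is always an equilibrium, so assertion (i) holds.

*The case $b\ge0$.* The system $2bw_i+a_i''-w_j=0$, $i=1,2$, has a solution with $|w_i|\le1/18$. The third parts are convex, so this solution, together with $x_i=0$ and $y_i=1$, is an equilibrium. At this point $L\ge1/2$. Since $L\ge0$ everywhere, $C\ge\mu$.

*The case $b<0$.* Consider any equilibrium. The third parts are strictly concave, so $w_1^2=1$.

We claim that $x_1x_2=0$. If $x_j=1$, the first part of follower $i$ is at least $\frac9{10}x_i$, so $x_i=0$. Suppose now that $x_1,x_2\in(0,1)$. The first part of follower $i$ is a monic cubic $\pi$ with an interior minimum at $x_i$, so

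$$\pi(u)-\pi(x_i)=(u-x_i)^2(u+2x_i-4x_j+b).$$

Taking $u=0$ gives $x_i>2x_j$ for both $i$, which is impossible. The claim follows.

Let $x_j=0$. The second part of follower $i$ is then strictly concave, so $y_i=\pm1$. The second part of follower $j$ is therefore strictly monotone, and $y_j=y_i$. Hence $L=\mu$ at every equilibrium, and $C=\mu$.

The two cases show that $v=\mu$.

*The regularized problem.* Put $r=(\delta/18)^{1/3}$ and choose $t$ so that $b=-r$ and all linear coefficients vanish. Consider the profile $x_i=r$, $y_i=0$, $w_i=1$, at which $L=0$. The second parts vanish identically, and the third parts are minimized. The first part, as a function of the follower's own variable $u\in[0,1]$, is $u(u-r)(u-4r)$. It vanishes at $u=r$ and is at least $-9r^3$. Thus $G\le18r^3=\delta$ at this profile.

On the other hand, at any profile, the regret of follower 1 in the variable $w_1$ is

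$$|w_2|-w_1w_2+r(1-w_1^2)\ge r(1-w_1^2).$$

So $L\le\mu+\varepsilon/r$ on $\widetilde{\mathcal N}^\varepsilon(t)$. If $\delta\ge\kappa\varepsilon^3$, where $(18/\kappa)^{1/3}\le\eta\mu/2$, we conclude that

$$v^{\delta,\varepsilon}\le(1-\eta)(\mu+\varepsilon/r)\le v-\eta\mu/2 .$$

This completes the proof of Proposition 4.1. $\square$
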